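# Cubic complementarity problems with uniform P-functions and their PromiseUEOPL-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonlinear complementarity problems whose map is a polynomial of fixed degree, given by integer coefficients in binary. We show that approximating the solution is hard for the promise version of the class UEOPL. This holds even when the map is cubic and, on the nonnegative orthant, is both a uniform $P$-function and a $P_*(\kappa)$-function for any prescribed $\kappa>0$. With degree nine, both properties can be imposed on the whole space. The penalized Fischer–Burmeister merit function then has a single stationary point, bounded level sets and a global error bound. Nevertheless, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist, no algorithm reduces it below $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

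**Keywords** Uniform $P$-function · Polynomial complementarity problem · Merit function · Handicap · UEOPL

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A standard approach is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions of (1); see [9]. Building on the penalized Fischer–Burmeister function [6], Chen, Huang and She [7] studied

$$\Psi_{\alpha,\theta,p}(x)=\frac12\sum_{i=1}^n\Big[\alpha\,(x_iF_i(x))_+^2+\phi_{\theta,p}(x_i,F_i(x))^2\Big], \tag{2}$$

where

$$\phi_{\theta,p}(a,b)=\big(\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big)^{1/p}-a-b .$$

We fix $\alpha>0$, $\theta\in(0,1]$ and $p>1$. If $F$ is a continuously differentiable uniform $P$-function, then every stationary point of (2) solves (1), the level sets are bounded, and a global error bound holds [7, Theorems 3.2–3.4]. The penalty removes the need for Lipschitz continuity in the error bound, so this theory covers polynomial maps. The convergence result for the algorithm in [7], however, assumes strong monotonicity. We ask whether the favorable properties of (2) lead to any efficient algorithm for polynomial uniform $P$-functions.

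Several neighboring classes are tractable. Strongly monotone problems can be treated by the ellipsoid method [16]. Affine problems in the class $P_*(\kappa)$ can be solved in time polynomial in the input length and the handicap $\kappa$ [15], and even in the handicap optimized over diagonal scalings [8]. Interior-point bounds extend to nonmonotone nonlinear maps under an additional smoothness condition [14].

Hardness is more delicate. The linear problem with a $P$-matrix is not NP-hard unless NP = coNP [17]. Fearnley, Gordon, Mehta and Savani [11] placed it in the class UEOPL (Unique End of Potential Line). They also found a complete problem for that class, but its instances are arbitrary Boolean circuits. Explicit quadratic programs are hard for the larger class CLS [10], but these instances have no $P$-property. Lower bounds on the number of function evaluations cannot settle our question, because a polynomial of fixed degree is determined by polynomially many values. We know of no earlier hardness result for $P$-functions of fixed degree.

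We prove that approximating the solution of (1) is hard for PromiseUEOPL, the promise version of UEOPL, in each of the following classes and for every $\kappa>0$:

- cubic maps that are uniform $P$-functions and $P_*(\kappa)$-functions on $\mathbb R^n_+$;
- maps of degree at most nine that have both properties on $\mathbb R^n$.

Under the cryptographic assumptions of [5], neither class has a polynomial-time algorithm. Thus the polynomial solvability of affine problems with fixed positive handicap does not extend to cubic ones.

The proof first encodes a circuit in a polynomial system whose Jacobian has uniformly bounded triangular factors and positive pivots. Linear changes of the variables and equations then turn this system into a $P$-function. Several ingredients are borrowed:

- the degree reduction of Bass, Connell and Wright [3];
- the extraction of squares from second differences, standard for neural networks [19];
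- graded diagonal scalings, as in [12], and positive pivots as a criterion for global invertibility, as in [13];
- the Cauchy–Binet argument for injectivity, as in [18].

Section 2 introduces the function classes and the discrete problem from which we reduce. Section 3 constructs the encoding maps and establishes their properties. Section 4 gives the reduction and the hardness results, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, $t_\pm=\max\{\pm t,0\}$ and $[k]=\{1,\dots,k\}$. The Jacobian of $G$ is $G'$. The principal submatrix of $M$ indexed by $I$ is $M_I$, and an empty determinant equals $1$. Subscripts and superscripts such as $>j$ select the corresponding entries or blocks.

## 2 Preliminaries

**Definition 2.1** Let $\Omega\subseteq\mathbb R^n$. For $x,y\in\Omega$, put $\pi_i=(x_i-y_i)(F_i(x)-F_i(y))$.

(a) $F$ is a uniform $P$-function on $\Omega$ with modulus $\mu>0$ if $\max_i\pi_i\ge\mu\|x-y\|^2$ for all $x,y\in\Omega$.

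(b) $F$ is a $P_*(\kappa)$-function on $\Omega$ if $\sum_i(\pi_i)_-\le(1+4\kappa)\sum_i(\pi_i)_+$ for all $x,y\in\Omega$.

For $\kappa=0$, condition (b) is monotonicity. If (a) holds on $\mathbb R^n_+$, then (1) has at most one solution, since any two solutions give $\pi_i\le0$ for all $i$.

**Definition 2.2** Let $T:\{0,1\}^m\to\{0,1\}^m$ be a Boolean circuit. A string $b$ is *$j$-stable* if $T_i(b)=b_i$ for all $i\le j$. The circuit is *nested* if, for every $j$ and every choice of $b_{>j}$, exactly one $j$-stable string has these last bits. Its unique $m$-stable string is denoted by $b^*$.

We use two published results.

- The problem One-Permutation Discrete Contraction is UEOPL-complete under promise-preserving reductions, even on the hypercube [11]. Its promise includes that every slice with the first $j$ coordinates free has exactly one point at which the first $j$ direction functions vanish. Setting $T_i(b)=b_i$ exactly when the $i$th direction function vanishes therefore gives a nested circuit. Hence finding $b^*$ is PromiseUEOPL-hard.

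- The problem Sink-of-Verifiable-Line (SVL) [1, 5] provides circuits $S,V$, a string $v_0$ and an integer $t$ in binary. With $v_i=S^i(v_0)$, it is promised for $i\le t$ that $V(v,i)=1$ exactly when $v=v_i$. The task is to find $v_t$. If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then SVL has no probabilistic polynomial-time algorithm [5].

Part (b) of the next lemma uses the pebbling idea of [4, 11].

**Lemma 2.1**

(a) *If $T$ is nested and $a$ is $(j-1)$-stable, then the $j$-stable string with last bits $a_{>j}$ has $j$th bit $T_j(a)$.*

(b) *SVL reduces in polynomial time to finding $b^*$ for a nested circuit.*

*Proof* (a) Let $b$ be that string. If $b_j=a_j$, then $b=a$ by uniqueness at level $j-1$, and so $T_j(a)=b_j$. Otherwise $a$ is not $j$-stable. Then $T_j(a)\ne a_j$, which again gives $T_j(a)=b_j$.

(b) Redefine $v_i=v_t$ for $i>t$, and let $k=\lceil\log_2t\rceil$. A string consists of blocks $R_0,\dots,R_k$, in this order, each as long as $v_0$. Put $t_k=0$. For $l=k,\dots,0$, call $R_l$ valid if $R_l=v_{t_l+2^l}$. Put $t_{l-1}=t_l+2^l$ in that case and $t_{l-1}=t_l$ otherwise.

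The string $v_{t_{-1}}$ is the lowest valid block, or $v_0$ if there is none. Hence $v_{t_{-1}+1}$ can be computed. Let $T$ keep the valid blocks and write $v_{t_{-1}+1}$ into the others.

If all blocks below $l$ are valid, the $l$th output block is $v_{t_l+2^l}$, whatever $R_l$ is. By induction, the first $l$ blocks are unchanged exactly when they are valid. Now let $j$ lie in block $l$. Then $j$-stability means that the lower blocks are valid and that $R_l$ agrees with $v_{t_l+2^l}$ up to position $j$. Given the bits after $j$, this determines $R_l$ and then $R_{l-1},\dots,R_0$. Thus $T$ is nested, and its fixed point has $R_k=v_t$. □

From now on, fix a nested circuit $T$ and a rational $\kappa\in(0,1]$, of total encoding length $\ell$. "Computing" always means computing in time polynomial in $\ell$. A *moderate* constant is a positive rational that can be so computed. In particular, any bound $2^{\pm P(\ell)}$ with a fixed integer polynomial $P$ is moderate.

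A matrix has *type* $(a,d)$ if it equals $LDU$, where $L$ and $U$ are unit lower and upper triangular with off-diagonal entries at most $a$ in absolute value, and $D$ is diagonal with entries at least $d>0$. If the leading principal minors of $M$ are positive, its factors are

$$D_{kk}=\frac{\det M_{[k]}}{\det M_{[k-1]}},\qquad U_{kj}=\frac{\det M_{[k],[k-1]\cup\{j\}}}{\det M_{[k]}},\qquad L_{jk}=\frac{\det M_{[k-1]\cup\{j\},[k]}}{\det M_{[k]}}\quad(j>k). \tag{3}$$

## 3 Properties of the encoding maps

We encode $b^*$ first as a zero of a circuit over the reals and then as a zero of a polynomial system. Afterwards we prove the two lemmas that yield the $P$-property.

Let $\sigma:\mathbb R\to\mathbb R$ be the inverse of $u\mapsto u+u^3$. It is smooth and odd, and $\sigma',\sigma''$ are bounded. The function

$$\beta_0(t)=\sigma(8t+2)-\sigma(8t-2)$$

is even, decreases in $|t|$, and has values in $(0,2]$. Moreover, $\beta_0(1/4)>1$ and $\beta_0(1)<1/2$. Define

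$$\beta=8(\beta_0-\tfrac12)_+^2-16(\beta_0-\tfrac34)_+^2+8(\beta_0-1)_+^2. \tag{4}$$

Then $0\le\beta\le1$, and $\beta'$ is bounded and Lipschitz continuous. We have $\beta(t)=1$ for $|t|\le1/4$ and $\beta(t)=0$ for $|t|\ge1$.

Put $N=m^2$ and $\rho_l=2^{-2l-1}$. Write $\xi\in\mathbb R^N$ as $(\xi^1,\dots,\xi^m)$ with $\xi^j\in\mathbb R^m$. We call $\xi$ a *code* if it is within $1/8$, in the maximum norm, of a binary vector $(a^1,\dots,a^m)$ with $T_j(a^j)=b_j^*$ for all $j$.

**Lemma 3.1** *One can compute a circuit with rational affine gates and gates $\beta$ whose map $Z:\mathbb R^N\to\mathbb R^N$ has the following properties at every $\xi$.*

(a) *$\xi-Z(\xi)\in[0,1]^N$. If $|\xi_i|>2$, the $i$th column of $Z'(\xi)$ is $e_i$.*

(b) *All leading principal minors of $Z'(\xi)$ equal $1$.*

(c) *If $\|Z(\xi)\|_\infty\le\rho_{m+4}$, then $\xi$ is a code.*

*Proof* For arguments in $[0,1]$, put

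$$\neg a=1-a,\qquad \bigwedge_i a_i=\beta\Big(\sum_i(1-a_i)\Big),\qquad \bigvee_i a_i=1-\beta\Big(\sum_ia_i\Big).$$

These gates are Boolean on binary inputs. One zero input makes a conjunction zero, and one input equal to one makes a disjunction one. We extend all Boolean circuits to $[0,1]$ in this way.

Let $\operatorname{dist}(y)$ be the maximum-norm distance from $y$ to the binary vectors. Define

$$\operatorname{rd}(y)_i=\beta(2y_i-2),\qquad \operatorname{near}_\rho(y)=\bigwedge_i\big[\beta(y_i/\rho)\vee\beta((y_i-1)/\rho)\big].$$

If $\operatorname{dist}(y)\le1/8$, then $\operatorname{rd}(y)$ is the nearest binary vector. Also, $\operatorname{near}_\rho(y)$ equals $1$ if $\operatorname{dist}(y)\le\rho/4$ and $0$ if $\operatorname{dist}(y)\ge\rho$.

Let $C_j(a,c_{>j})$ be a Boolean circuit testing that $a$ is $(j-1)$-stable, $a_j=0$ and $a_{>j}=c_{>j}$. For binary $c_{>j}$, it accepts exactly one string, denoted by $a^j$. For $j=m,\dots,1$, define

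$$v_l^j=C_j(\operatorname{rd}(\xi^j),c_{>j})\wedge\operatorname{near}_{\rho_l}(\xi^j)\quad(l=1,2,3),$$

$$\tilde c_j=v_3^j\wedge T_j(\operatorname{rd}(\xi^j)),\qquad c_j=\operatorname{rd}(\tilde c_j).$$

These quantities depend only on $\xi^{\ge j}$. Next, for $j=1,\dots,m$, define componentwise

$$t^j=(v_1^j\wedge\operatorname{rd}(\xi^j))\vee(\neg v_2^j\wedge c),$$

$$\chi_j=\operatorname{near}_{\rho_{j+3}}(\tilde c_{>j})\wedge\bigwedge_{i<j,\ l\le m}\beta(Z^i_l/\rho_{j+3}),\qquad Z^j=\xi^j-(\chi_j\wedge t^j).$$

The first assertion of (a) is clear. A coordinate $\xi_i$ enters the nonlinear gates only through $\operatorname{rd}$, $\operatorname{near}$ and the gates $\beta(Z_i/\rho)$. These are locally constant in $\xi_i$ when $|\xi_i|>2$, which proves (a).

Whenever $c_{>j}$ is binary, put $d_j=\|\xi^j-a^j\|_\infty$. Since $C_j$ accepts only $a^j$,

$$v_l^j=1\ \text{ if }d_j\le\rho_{l+1},\qquad v_l^j=0\ \text{ if }d_j\ge\rho_l. \tag{5}$$

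We prove two statements by induction.

- $(A_j)$ If $\operatorname{dist}(\tilde c_{>j})$ and $\|Z^{<j}\|_\infty$ are at most $\rho_{j+3}$, then $t^j=a^j$.
- $(B_j)$ If $\operatorname{dist}(\tilde c_{>j})$ and $\|Z^{\le j}\|_\infty$ are at most $\rho_{j+4}$, then $c$ is binary and $j$-stable. Moreover, $d_i\le\rho_4$ and $c_i=T_i(a^i)$ for all $i\le j$.

Statement $(B_0)$ is immediate. Assume $(B_{j-1})$ and the hypothesis of $(A_j)$. If $v_1^j>0$, then $\operatorname{rd}(\xi^j)=a^j$. If $\neg v_2^j>0$, then $d_j>\rho_3$ and hence $\tilde c_j=0$. In that case $(B_{j-1})$ applies and gives $c=a^j$. By (5), at least one of $v_1^j$ and $\neg v_2^j$ equals $1$. Therefore $t^j=a^j$.

Now assume the hypothesis of $(B_j)$. Then $\chi_j=1$, and $t^j=a^j$ by $(A_j)$. Thus $d_j=\|Z^j\|_\infty\le\rho_4$, and $\tilde c_j=c_j=T_j(a^j)$. So $(B_{j-1})$ applies, and $c$ is $(j-1)$-stable. By Lemma 2.1(a) and uniqueness, $c$ is $j$-stable. This completes the induction, and $(B_m)$ gives (c).

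If $\chi_j>0$, the hypothesis of $(A_j)$ holds. Consequently,

$$Z^j=\xi^j-\Phi^j(Z^{<j},\xi^{>j}),$$

where $\Phi^j=\chi_j\wedge a^j$ on the set $\operatorname{dist}(\tilde c_{>j})<1/8$, and $\Phi^j=0$ on the set $\operatorname{dist}(\tilde c_{>j})>\rho_{j+3}$. The two definitions agree on the overlap, and $a^j$ is locally constant on the first set. Hence $\Phi^j$ is continuously differentiable. Differentiation gives $(I+X)Z'=I-Y$, with $X$ strictly lower and $Y$ strictly upper triangular. This proves (b). □

A *$\sigma$-network* is a circuit with rational affine gates and gates $\sigma$.

**Lemma 3.2** *For every moderate $\varepsilon$, one can compute a $\sigma$-network $\Theta$ such that all components of $\xi-\Theta(\xi)-Z(\xi)$, and all their first partial derivatives, are at most $\varepsilon$ in absolute value on $\mathbb R^N$.*

*Proof* We use the following observation twice. Suppose that each nonlinear gate $f$ of a circuit has $|f'|\le C$ and a $C$-Lipschitz derivative, on the unit neighborhood of the inputs that it receives. Here $C$ is an absolute constant. Replace $f$ by a function $\tilde f$ within $\delta\le1$ of it in the $C^1$ norm there. While input errors stay below $1$,

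$$|\tilde f(\tilde a)-f(a)|\le\delta+C|\tilde a-a|,$$

$$\|\tilde f'(\tilde a)\nabla\tilde a-f'(a)\nabla a\|\le(C+1)\|\nabla\tilde a-\nabla a\|+(\delta+C|\tilde a-a|)\|\nabla a\|.$$

Induction over the gates bounds all gradients by $2^P$ and all errors by $2^P\delta$, provided $\delta\le2^{-P}$. Here $P$ is polynomial in the encoding length of the circuit.

It therefore suffices to approximate $\beta$ in $C^1(\mathbb R)$ within $2^{-k}$ by a network of length polynomial in $k$. By (4), the identity $2t_+^2=t^2+t|t|$ and scaling, it suffices to approximate $t^2$ on bounded intervals and $t|t|$ on $[-1,1]$.

Since $\sigma(2)=1$ and $\sigma''(2)=-3/32$,

$$-\frac{32}{3\delta^2}\big(\sigma(2+\delta t)+\sigma(2-\delta t)-2\big)=t^2+O(\delta) \tag{6}$$

in $C^1$ on each fixed bounded interval.

Next, let $q_0(t)=t$ and $q_{k+1}=(3q_k-q_k^3)/2$. Each $q_k$ is odd and is an increasing concave map of $[0,1]$ to itself. For $0<t\le1$,

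$$\frac{1-q_{k+1}}{q_{k+1}}=\frac{1-q_k}{q_k}\cdot\frac{(1-q_k)(2+q_k)}{3-q_k^2}\le\frac23\cdot\frac{1-q_k}{q_k}.$$

Hence $t(1-q_k(t))\le(2/3)^k$. Concavity gives $t^2q_k'(t)\le2t(1-q_k(t/2))\le4(2/3)^k$. Thus $t^2q_k(t)$ is within $6(2/3)^k$ of $t|t|$, in value and in derivative.

This polynomial is computed by $O(k)$ products of numbers in $[-1,1]$. Write each product as a difference of squares, and apply (6) and the observation. □

We now give each gate of $\Theta$ its own variable. The Jacobian must be controlled everywhere, including where these variables have wrong values. To achieve this, we add a graded penalty proportional to the squared errors of the gates.

**Proposition 3.1** *One can compute a square polynomial system $G(u,\xi)$ of degree at most nine and a moderate $B\ge1$ such that $G'$ has type $(B,1/B)$ everywhere. Moreover, $G$ has a zero $(u^*,\xi^*)$ of maximum norm at most $B$ for which $\xi^*$ is a code.*

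*Proof* **Step 1: a determinant estimate.** Let $B_0\ge1$ be a moderate bound for the absolute values of all minors of $J=Z'(\xi)$, and put $\Lambda=2^{N+1}B_0$. Consider any $t\ge0$ and $0<\nu\le1/12$, and define

$$g_i=t\Lambda^i,\qquad h_i=3\nu\xi_i^2,\qquad m_i=1+g_i+h_i,\qquad O=\{i:|\xi_i|>2\}.$$

Let $S^0=J+\operatorname{diag}(g_i+h_i\mathbf 1_{i\in O})$. We claim that

$$\det S^0_{[k]}\ge\tfrac12\,3^{-N}\prod_{i\le k}m_i\qquad(k\le N). \tag{7}$$

For $i\in O$, the $i$th column of $S^0$ is $m_ie_i$. With $I_0=[k]\setminus O$ and $g^I=\prod_{i\in I}g_i$, it follows that

$$\det S^0_{[k]}=\prod_{i\in[k]\cap O}m_i\cdot\sum_{I\subseteq I_0}g^I\det J_{I_0\setminus I}.$$

If $I$ is a final segment of $I_0$, possibly empty, then $\det J_{I_0\setminus I}=1$ by Lemma 3.1(a),(b). The maximum $g^*=\prod_{i\in I_0}\max\{1,g_i\}$ of the numbers $g^I$ is attained at a final segment. Every other $I$ satisfies $g^I\le g^*/\Lambda$, by comparison with the final segment of the same size. The sum is therefore at least $g^*(1-2^NB_0/\Lambda)=g^*/2$. Finally, $m_i\le3\max\{1,g_i\}$ for $i\notin O$. This proves (7).

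After row $i$ is divided by $m_i$, the entries of $S^0$ are bounded by $B_0+1$. Hence there is a moderate $\varepsilon\le\rho_{m+4}/2$, independent of $t,\nu,\xi$, with the following property. Every matrix $S$ satisfying

$$|S_{ij}-S^0_{ij}|\le4\varepsilon\min\{m_i,m_j\} \tag{8}$$

has $\det S_{[k]}\ge\frac143^{-N}\prod_{i\le k}m_i$ for all $k$. Such a matrix also satisfies $|S_{ij}|\le(B_0+2)\min\{m_i,m_j\}$. Estimate the determinants in (3) by rows for $U$ and $D$, and by columns for $L$. This shows that $S$ has type $(B_1,1/B_1)$ for a moderate $B_1$.

**Step 2: the system.** Take $\Theta$ from Lemma 3.2 for this $\varepsilon$. Number its $\sigma$-gates in reverse topological order, so that

$$u_l=\sigma(\lambda_l(u_{>l},\xi))\quad(l=1,\dots,s),\qquad \Theta(\xi)=\lambda_0(u,\xi),$$

with affine maps $\lambda_l$. Now regard $u$ as free and put

$$r_l=u_l+u_l^3-\lambda_l(u_{>l},\xi).$$

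The map $(u,\xi)\mapsto(r,\xi)$ is a diffeomorphism, inverted by $u_l=\sigma(\lambda_l+r_l)$. In the new coordinates, $\lambda_0$ is a $\sigma$-network $\Theta(r,\xi)$ with $\Theta(0,\xi)=\Theta(\xi)$. Since $\sigma'$ and $\sigma''$ are bounded, there is a moderate $B_2\ge1$ such that all its first partial derivatives are bounded by $B_2$ and are $B_2$-Lipschitz.

Put $\gamma_i=(B_2/\varepsilon)^2\Lambda^i$ and $\nu=\varepsilon/12$. Choose a moderate $\tau\le1$ with $s\sqrt\tau\,(B_2+\gamma_N/\sqrt\nu)\le\varepsilon$. Define

$$\begin{aligned}G_l&=r_l\big(1+r_l^2+\tau\|\xi\|^2\big)&&(l\le s),\\ G_{s+i}&=\xi_i-\lambda_0(u,\xi)_i+\gamma_i\|r\|^2\xi_i+\nu\xi_i^3&&(i\le N).\end{aligned} \tag{9}$$

These are polynomials of degree at most nine in $(u,\xi)$.

**Step 3: the Jacobian.** Use Step 1 with $g_i=\gamma_i\|r\|^2$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $W=\operatorname{diag}(W_l)$, where $W_l=1+3r_l^2+\tau\|\xi\|^2$. The Jacobian of (9) with respect to $(r,\xi)$ is

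$$\begin{pmatrix}I&0\\(2\Gamma\xi r^T-\partial_r\Theta)W^{-1}&I\end{pmatrix}\begin{pmatrix}W&0\\0&S\end{pmatrix}\begin{pmatrix}I&2\tau W^{-1}r\xi^T\\0&I\end{pmatrix}, \tag{10}$$

where

$$S=I-\partial_\xi\Theta(r,\xi)+\operatorname{diag}(g_i+h_i)+E,\qquad E=2\tau(\partial_r\Theta-2\Gamma\xi r^T)W^{-1}r\xi^T.$$

Since $W_l\ge\max\{1,2\sqrt\tau|r_l|\|\xi\|\}$, the entries of both outer factors in (10) have moderate bounds. The same inequality gives

$$|E_{ij}|\le s\sqrt\tau\big(B_2+2\gamma_N\|r\|\min\{|\xi_i|,|\xi_j|\}\big)\le\varepsilon\min\{m_i,m_j\},$$

where we used $2\sqrt\nu\|r\||\xi_i|\le m_i$.

Each entry of $S-S^0$ has three further contributions:

- the approximation error of Lemma 3.2, which is at most $\varepsilon$;
- the diagonal term $h_i\le12\nu=\varepsilon$ for $i\notin O$;
- the change from $\partial_\xi\Theta(0,\xi)$ to $\partial_\xi\Theta(r,\xi)$, which is at most $B_2\|r\|\le\varepsilon(1+g_1)\le\varepsilon\min\{m_i,m_j\}$.

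Thus (8) holds, and $S$ has type $(B_1,1/B_1)$.

To return to $(u,\xi)$, multiply (10) on the right by the Jacobian of $(u,\xi)\mapsto(r,\xi)$. This Jacobian is $\operatorname{diag}(D_u,I)U_0$, where $D_u=\operatorname{diag}(1+3u_l^2)$ and $U_0$ is unit upper triangular with a moderate bound. Moving $\operatorname{diag}(D_u,I)$ through the last factor of (10) only multiplies the off-diagonal block of that factor by $D_u^{-1}$. Hence $G'$ has the required type.

**Step 4: the zero.** All components of $\Theta(\xi)$ lie in $[-2,2]$. Let $f$ be the componentwise inverse of $t\mapsto t+\nu t^3$. By Brouwer's theorem, $f\circ\Theta$ has a fixed point $\xi^*\in[-2,2]^N$. Let $u^*$ be the gate values at $\xi^*$. They have a moderate bound because $|\sigma(t)|\le|t|$. Then $G(u^*,\xi^*)=0$ and

$$\|Z(\xi^*)\|_\infty\le\varepsilon+8\nu\le\rho_{m+4}.$$

By Lemma 3.1(c), $\xi^*$ is a code. □

**Proposition 3.2** *For each of the two cases below, one can compute a dimension $n$, polynomial in $\ell$, with the following property. Given a moderate $\eta\in(0,1)$, one can compute a polynomial map $H:\mathbb R^n\to\mathbb R^n$ and a moderate $d$ such that $H'$ has type $(\eta,d)$ on $K$. The map $H$ has a zero $y^*$, with a moderate bound on its norm, and a computed linear map sends $y^*$ to a code.*

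(a) *$H$ has degree at most nine, and $K=\mathbb R^n$.*

(b) *$H$ is a homogeneous cubic map plus a constant, and*

$$K=\{(w,\zeta)\in\mathbb R\times\mathbb R^{n-1}:w\ge1/2,\ \|\zeta\|_\infty\le w\}.$$

*In this case, the first row of the factor $U$ is $e_1^T$, and $\|y^*-e_1\|_\infty\le\eta$.*

*Proof* (a) Put $R=\operatorname{diag}((\eta/B)^i)$ and $H(y)=R\,G(Ry)$. If $G'=LDU$, then

$$H'=(RLR^{-1})(RDR)(R^{-1}UR),$$

which has the required type.

(b) We first lower the degree as in [3]. Denote the current variables by $\zeta$. Write each term of degree $k\ge4$ as $cP_1P_2$, with monic monomials of degrees $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. For this term, introduce variables $z_1,z_2$ and components $z_1+P_1$ and $z_2+P_2$. Replace the term by

$$cP_1P_2-c(z_1+P_1)(z_2+P_2),$$

which has degree $\lceil k/2\rceil+1$. Place all new variables and components first.

One such round produces $(z+P(\zeta),\,G(\zeta)-Q(z+P(\zeta)))$, where $Q$ is homogeneous quadratic. A zero $\zeta$ extends by $z=-P(\zeta)$. The new Jacobian is

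$$\begin{pmatrix}I&0\\-Q'&L\end{pmatrix}\begin{pmatrix}I&0\\0&D\end{pmatrix}\begin{pmatrix}I&P'\\0&U\end{pmatrix}. \tag{11}$$

Three rounds lower the degree from $9$ to $6$, $4$ and $3$. Call the result $\tilde G$, let $n-1$ be its dimension, and let $\zeta^*$ be its extended zero. The variables form four layers, with the oldest last.

Choose a moderate $R_n\ge\max\{1,\|\zeta^*\|_\infty\}$. For $i=n-1,\dots,1$, put $R_i=c_iR_{i+1}/\eta$. Here $c_i=B$ in the oldest layer. In the other layers, $c_i=5\bar R^4$, where $\bar R$ is the largest radius in the older layers. Because there are only four layers, all radii are moderate.

The monomials in $P$ have degree at most five and involve only older layers. Therefore $c_i$ bounds the $i$th row of the upper factor of $\tilde G'$ on the box $\prod_j[-R_j,R_j]$.

Let $R=\operatorname{diag}(R_1,\dots,R_{n-1})$ and $H_0(\zeta)=\tilde G(R\zeta)$. On $[-1,1]^{n-1}$, the upper factor of $H_0'$ has off-diagonal entries bounded by $c_iR_j/R_i\le\eta$. By (11), the lower factor has a moderate bound there, and the pivots are at least $1/B$. The zero $R^{-1}\zeta^*$ has maximum norm at most $\eta$.

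Now homogenize:

$$H_1(w,\zeta)=\big(w^3-1,\ w^3H_0(\zeta/w)\big).$$

If $H_0'(\zeta/w)=LDU$, then

$$H_1'=w^2\begin{pmatrix}1&0\\v&L\end{pmatrix}\begin{pmatrix}3&0\\0&D\end{pmatrix}\begin{pmatrix}1&0\\0&U\end{pmatrix},\qquad v=H_0(\zeta/w)-\tfrac13H_0'(\zeta/w)\,\zeta/w .$$

The lower factor has a moderate bound $B'\ge1$ on $K$. The map $H=\operatorname{diag}((\eta/B')^i)H_1$ and the point $y^*=(1,R^{-1}\zeta^*)$ have all the stated properties. □

The next lemma passes from Jacobians to differences.

**Lemma 3.3** *Let $H$ be as in Proposition 3.2, with $\eta\le1/(8n)$. In case (a), let $y,y'\in\mathbb R^n$. In case (b), let $y,y'$ belong to*

$$K_0=\{(w,\zeta):w\ge1/2,\ \|\zeta\|_\infty\le w/4\}.$$

*Then $H(y')-H(y)=M(y'-y)$ for a matrix $M$ of type $(4\eta,d)$.*

*Proof* Write $H'=LDU$. By the Neumann series, the off-diagonal entries of $U^{-1}$ are at most $2\eta$ in absolute value. Start at $y$. For $j=n,\dots,1$, follow the smooth bounded vector field $U^{-1}e_j$ for the signed time $\delta_j$ that makes coordinate $j$ equal to $y_j'$. This field does not change later coordinates, so the path ends at $y'$.

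In case (b), we must check that the path stays in $K$. By symmetry, assume that $w\ge w'$. The fields with $j\ge2$ leave $w$ unchanged. Inductively $|\delta_j|\le w$, because each coordinate drifts by at most $2n\eta w\le w/4$ before its turn. Hence $\|\zeta\|_\infty\le w/2$ along these pieces. The last piece is the segment from $(w,\zeta')$ to $(w',\zeta')$, which lies in $K$.

Along the $j$th piece, the derivative of $H$ is $D_{jj}Le_j$. Integration gives

$$y'-y=\bar V\delta,\qquad H(y')-H(y)=\bar L\bar D\delta.$$

Here $\bar Ve_j$ and $\bar D_{jj}$ are the averages of $U^{-1}e_j$ and $D_{jj}$ over that piece, and $\bar Le_j$ is the average of $Le_j$ weighted by $D_{jj}$. If $\delta_j=0$, use the values at the single point. The matrix $M=\bar L\bar D\bar V^{-1}$ has type $(4\eta,d)$, again by the Neumann series. □

Define the column-scaled Cauchy matrix $A\in\mathbb R^{n\times n}$ by

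$$A_{i1}=\frac1{2i-1},\qquad A_{ij}=\frac1{8n(2i+1-2j)}\quad(j\ge2). \tag{12}$$

**Lemma 3.4**

(a) *All minors of $A$ are nonzero, $|A_{ij}|\le A_{i1}/4$ for $j\ge2$, and $\bar x:=A^{-T}e_1>0$.*

(b) *There is a moderate $\delta_0$ with the following property. If $\|X-A\|,\|Y-A\|\le\delta_0$, then $\|Y^{-1}\|\le2\|A^{-1}\|$, and $x\mapsto XDY^Tx$ is a $P_*(\kappa)$-function on $\mathbb R^n$ for every positive diagonal $D$.*

*Proof* (a) The first claim follows from Cauchy's determinant formula, and the second is immediate. For the third, expand

$$f(t)=\frac{\prod_{j=2}^n(2j-t)}{\prod_{i=1}^n(2i+1-t)}=\sum_{i=1}^n\frac{z_i}{2i+1-t},\qquad z_i=\frac{\prod_{j\ge2}(2j-2i-1)}{\prod_{l\ne i}(2l-2i)}.$$

The numerator and denominator of $z_i$ each have $i-1$ negative factors, so $z>0$. Evaluation at $t=2,4,\dots,2n$ gives $A^Tz=f(2)e_1$ with $f(2)>0$.

(b) Put $\delta=\kappa/(24n)$. The minors of $A$ are nonzero rationals of polynomial length. Hence a moderate $\delta_0\le1/(2\|A^{-1}\|)$ ensures that every minor of $X$ and $Y$ has relative error at most $\delta$ from the corresponding minor of $A$. It also gives the bound on $Y^{-1}$.

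Let $M=XDY^T$ and $M_0=ADA^T$. Apply the Cauchy–Binet formula to

$$I+M=[\,I\ \ X\,]\operatorname{diag}(I,D)[\,I\ \ Y\,]^T$$

and to the analogous expression for $I+M_0$. Corresponding terms have relative error at most $3\delta$. All terms in $\det(I+M_0)$ are nonnegative, so

$$|\det(I+M)-\det(I+M_0)|\le3\delta\det(I+M_0).$$

For the cofactors $C_{ij}$ and $C^0_{ij}$ of the two matrices, the Cauchy–Schwarz inequality gives

$$|C_{ij}-C^0_{ij}|\le3\delta\sqrt{C^0_{ii}C^0_{jj}}\le3\delta\det(I+M_0).$$

Here we used $\|(I+M_0)^{-1}\|\le1$. It follows that the entries of the two inverses differ by at most $6\delta/(1-3\delta)\le12\delta$. Since $M_0$ is symmetric positive definite,

$$\|(I-M)(I+M)^{-1}\|=\|2(I+M)^{-1}-I\|\le1+24n\delta=1+\kappa.$$

Relative errors of minors do not change when $A,X,Y$ are multiplied on the left by a positive diagonal matrix $\Delta$. The same bound therefore holds for $\Delta M\Delta$. For $y=Mx$, it reads

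$$\|\Delta^{-1}x-\Delta y\|\le(1+\kappa)\|\Delta^{-1}x+\Delta y\|.$$

Choose $\Delta_{ii}^2=|x_i/y_i|$ when $x_iy_i\ne0$. For the other indices, let $\Delta_{ii}$ tend to $0$ or $\infty$ so that their contributions vanish. We obtain

$$\sum_i(x_iy_i)_-\le(1+\kappa)^2\sum_i(x_iy_i)_+\le(1+4\kappa)\sum_i(x_iy_i)_+ .\qquad\square$$

## 4 Reduction algorithm and hardness results

We now assemble the reduction. Cases (a) and (b) refer to Proposition 3.2.

**Algorithm 4.1** (From a nested circuit to a polynomial NCP)

**Step 0** *Given $T$ and $\kappa$, construct $G$ by (9). Determine $n$ for the chosen case, and form $A$ by (12).*

**Step 1** *Choose a moderate $\eta$ with*

$$8n\eta\le1,\qquad 8n\eta\|A\|\le\delta_0,\qquad 2\sqrt n\,\eta\|A^{-1}\|<\min_i\bar x_i,$$

*and construct $H$ by Proposition 3.2.*

**Step 2** *In case (a), put $x^0=-C(1,\dots,1)^T$ with a moderate $C>\|A^{-T}y^*\|_\infty$, using the known bound on $y^*$. In case (b), put $x^0=\bar x/2$. Define*

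$$F_0(x)=A\,H\big(A^T(x+x^0)\big).$$

**Step 3** *Output the coefficients of $F(x)=C_2F_0(x/C_1)$, for the positive integers $C_1,C_2$ chosen in the proof below.*

**Theorem 4.1** *Let $T$ be a nested circuit and let $\kappa\in(0,1]$ be rational. Algorithm 4.1 runs in time polynomial in their encoding length and produces a polynomial map $F$ with integer coefficients. In case (a), $\deg F\le9$, and we put $\Omega=\mathbb R^n$. In case (b), $\deg F\le3$, and we put $\Omega=\mathbb R^n_+$. In both cases:*

(i) *On $\Omega$, the map $F$ is a uniform $P$-function with modulus $1$ and a $P_*(\kappa)$-function.*

(ii) *Problem (1) has a unique solution $x^*$. It is positive, and its norm has a moderate bound.*

(iii) *The fixed point $b^*$ can be recovered in polynomial time from any rational $x$ with $\|x-x^*\|\le1$.*

*Proof* In case (b), Lemma 3.4(a) shows that $A^T(x+x^0)\in K_0$ for every $x\ge0$. Thus Lemma 3.3 applies in both cases. For $x,x'\in\Omega$, it gives

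$$F_0(x')-F_0(x)=XDY^T(x'-x),\qquad X=AL,\quad Y=AU^T,$$

where $LDU$ has type $(4\eta,d)$. By Step 1, both $X$ and $Y$ are within $\delta_0/2$ of $A$. Lemma 3.4(b) now shows that $F_0$ is a $P_*(\kappa)$-function on $\Omega$.

Choose a moderate $\mu\le\delta_0d/(4\|A^{-1}\|)$, and put $M=XDY^T$. Then

$$M-\mu I=(X-\mu Y^{-T}D^{-1})DY^T,$$

and the first factor is within $\delta_0$ of $A$. Hence $M-\mu I$ also defines a $P_*(\kappa)$-function. For $z=x'-x$, there are therefore weights $\omega_i\in\{1,1+4\kappa\}\subseteq[1,5]$ with

$$\sum_i\omega_iz_i(Mz)_i\ge\mu\sum_i\omega_iz_i^2\ge\mu\|z\|^2.$$

So $F_0$ is a uniform $P$-function on $\Omega$ with modulus $\mu/(5n)$.

The point $\hat x=A^{-T}y^*-x^0$ is a zero of $F_0$. In case (a), it is positive by the choice of $C$. In case (b), it equals $\bar x/2+A^{-T}(y^*-e_1)$ and is positive by Step 1. A computed affine map sends $\hat x$ to a code. Choose a moderate integer $C_1$ at least four times the norm of the linear part of this map. Then choose a moderate integer $C_2\ge5nC_1/\mu$ that clears all denominators.

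Now (i) holds, and (ii) holds with $x^*=C_1\hat x$. If $\|x-x^*\|\le1$, the affine image of $x/C_1$ is within $1/4$ of a code. It is therefore within $3/8$, in the maximum norm, of the associated binary vector $(a^1,\dots,a^m)$. Rounding recovers this vector, and $b_j^*=T_j(a^j)$.

Finally, the dimension is polynomial, the degree is fixed, and all constants are moderate. Hence the coefficients of $F$ can be written out in polynomial time. □

Combining Theorem 4.1 with Section 2 gives the main consequence.

**Theorem 4.2** *Fix $\kappa>0$. Consider the problem of finding a rational point within distance $1$ of the solution of (1), where $F$ is a cubic map with integer coefficients given in binary. It is promised that, on $\mathbb R^n_+$, the map $F$ is a uniform $P$-function with modulus $1$ and a $P_*(\kappa)$-function.*

*This problem is PromiseUEOPL-hard. If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, it has no probabilistic polynomial-time algorithm. The same conclusions hold for maps of degree at most nine with both properties promised on $\mathbb R^n$.*

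*Proof* Apply Theorem 4.1 with a positive rational not exceeding $\min\{\kappa,1\}$. This reduces the fixed point problem for nested circuits to each of the two problems. The conclusions follow from [11], Lemma 2.1(b) and [5]. □

We next return to the merit function (2).

**Corollary 4.1** *Fix $\alpha>0$, $\theta\in(0,1]$, $p>1$ and $\kappa>0$. Suppose we are given a rational $\varepsilon>0$ in binary and an integer polynomial map $F$ of degree at most nine, promised to be a uniform $P$-function with modulus $1$ and a $P_*(\kappa)$-function on $\mathbb R^n$. Finding a rational $x$ with $\Psi_{\alpha,\theta,p}(x)\le\varepsilon$ is hard in both senses of Theorem 4.2. The same holds for cubic maps when the promise and the minimization are restricted to $\mathbb R^n_+$.*

*Proof* For the maps of Theorem 4.1, we have $x^*>0$ and $F(x^*)=0$. Also $(-b)_+\le|\phi_{\theta,p}(a,b)|$ by [7, (33)]. As in [7, Theorem 3.4], every $x\in\Omega$ therefore satisfies

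$$\begin{aligned}\|x-x^*\|^2&\le\max_i(x_i-x_i^*)F_i(x)\\&\le\max_i\big[(x_iF_i(x))_++x_i^*(-F_i(x))_+\big]\\&\le\big(\alpha^{-1/2}+\|x^*\|_\infty\big)\sqrt{2\Psi_{\alpha,\theta,p}(x)}.\end{aligned}$$

A moderate $\varepsilon$ thus forces $\|x-x^*\|\le1$. □

The maps of degree nine satisfy the hypotheses of [7, Theorems 3.2–3.4]. Their merit functions have exactly one stationary point, bounded level sets and a global error bound.

The construction also applies to tensor complementarity problems, whose unique solvability is studied in [2].

**Corollary 4.2** *Both hardness conclusions of Theorem 4.2 hold for $F(x)=f(x)+q$ with integer data, where $f$ is a homogeneous cubic map promised to be a $P$-function on $\mathbb R^n_+$. Here the promise means that $\max_i(x_i-y_i)(f_i(x)-f_i(y))>0$ for all distinct $x,y\ge0$.*

*Proof* In case (b), omit the translation by $x^0$, so that $AH(A^Tx)=f(x)+q$. The positive point $A^{-T}y^*$ solves the problem and is decoded as before, after the scaling in Step 3.

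Any two nonzero points of $\mathbb R^n_+$ have a common positive multiple whose images under $A^T$ lie in $K_0$. The proof of Theorem 4.1 and homogeneity give the required inequality for them. The pair $(x,0)$ reduces to $(2x,x)$, because $f(2x)-f(x)=7f(x)$. □

## 5 Conclusions

We have shown that complementarity problems with cubic uniform $P$-functions on the orthant are PromiseUEOPL-hard for every positive handicap. With degree nine, the hard instances meet the assumptions under which the penalized merit function of [7] has no spurious stationary points, bounded level sets and a global error bound. Under the stated cryptographic assumptions, these properties therefore do not suffice for polynomial-time solvability.

The reduction uses integer coefficients of polynomial length but exponential magnitude. It does not exclude algorithms whose running time is polynomial in the magnitude of the data. It also leaves degrees one and two untouched: the penalty in (9) multiplies a variable by the errors of nonlinear gates, and the degree reduction stops at three. In particular, it does not decide the complexity of the $P$-matrix linear complementarity problem.
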